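# Ranked Shrinkage Estimator for Byzantine-Robust Distributed Inference: Exact Signal Threshold and Pinsker Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines exactly how much can be learned about a weak high-dimensional signal when a constant fraction $\alpha<1/2$ of the machines in a distributed system is Byzantine. We find the optimal asymptotic risk at every signal-to-noise ratio, in the regime where the effective dimension is much larger than the number of machines. A one-round, polynomial-time estimator attains this risk under weak moment conditions, and no interactive protocol improves on it for Gaussian data. The risk has a sharp threshold, equal to $\alpha/(1-\alpha)$ for $\alpha\le1/3$. Below it, no estimator can guarantee any correlation with the signal. We deduce the exact value of untrusted workers to a trusted master and the exact condition under which an aggregator can guarantee a descent direction. For $\alpha\le 1/4$ we also obtain the Byzantine counterpart of Pinsker's constant in nonparametric estimation.

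**Keywords:** Byzantine robustness, distributed inference, statistical efficiency, shrinkage, Pinsker's constant

## 1 Introduction

Large datasets are commonly split among worker machines that report summaries to a master. Some workers may fail or be taken over. The convergence rates achievable in this situation have been studied extensively. Much less is known about statistical efficiency, which measures how many observations the faulty machines cost.

We consider $m$ workers, each holding $n$ i.i.d. observations in $\mathbb R^p$ with unknown mean $\mu$ and unknown covariance $\Sigma$. Put $N=mn$, and let $\bar X_j$ be the local mean on worker $j$.

**Definition 1 (Byzantine failures).** An unknown set $\mathcal B$ of at most $\alpha m$ workers, where $0<\alpha<1/2$, may send arbitrary messages. These messages may depend on the distribution and on all the data. The other workers follow the protocol.

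Tu, Liu, Mao and Chen (2021) studied efficiency in this model. Their variance reduced median-of-means (VRMOM) estimator raises the efficiency of the median from $2/\pi$ to $3/\pi$. They use it to aggregate gradients at a trusted master. Their efficiency result requires $\alpha=o(1/\sqrt{mp})$, so that the Byzantine machines vanish from the limit. For constant $\alpha$, their squared error bound contains the term $\alpha^2p/n$. They leave open the design of efficient multivariate aggregators and the use of structural information about the parameter. This motivates the following question.

> *When a constant fraction of the machines is Byzantine, exactly how much can the workers add to what the master already knows?*

We represent the master's knowledge by a reference point, which we translate to the origin. It may be an estimate from trusted data, the zero gradient, or the center of a smoothness class. The signal-to-noise ratio is
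$$s=N|\mu|^2/\operatorname{tr}\Sigma .$$
We measure squared error in units of $\operatorname{tr}\Sigma/N$. Ignoring the workers then costs $s$. Without failures, the optimal high-dimensional risk is $s/(1+s)$, so the workers help at every $s>0$.

To state the answer with failures, put $w=1/s$. For $0\le t\le\alpha$, let
$$k_t=1-2\alpha+2t,\qquad \varphi(t)=\frac{\sqrt t}{\sqrt{w+1-\alpha+t}-\sqrt t},\qquad y_t=\Big(1-\frac{w\varphi(t)}{k_t}\Big)_+ .$$
We prove that the optimal risk is
$$R(\alpha,s)=s\Big\{1-\min_{0\le t\le\alpha}\frac{y_t^2\,k_t}{w+k_t}\Big\},\qquad R(\alpha,0)=0. \tag{1}$$
It equals the trivial value $s$ exactly when $s\le s_*(\alpha)$, where
$$s_*(\alpha)=\begin{cases}\dfrac{\alpha}{1-\alpha},&0<\alpha\le\frac13,\\[2ex] \dfrac12\Big(\sqrt{\dfrac{2-2\alpha}{1-2\alpha}}-1\Big),&\frac13\le\alpha<\frac12.\end{cases} \tag{2}$$
Thus any positive Byzantine fraction makes an honest majority useless over a whole range of signals. In that range the master can still estimate the length of $\mu$ consistently, but it cannot guarantee any correlation with its direction.

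### 1.1 Contributions and Related Works

Our main contribution is the exact risk (1), for all $\alpha<1/2$ and all finite $s$ (Theorems 1 and 2). It has three consequences.

- A trusted master with $wN$ observations benefits from the workers if and only if $w<1/s_*(\alpha)$ (Corollary 1).
- The best cosine that an aggregator can guarantee with the true gradient is $\sqrt{1-R(\alpha,s)/s}$ (Corollary 2).
- For $\alpha\le1/4$, the minimax constant over Sobolev ellipsoids is given by an explicit integral (Theorem 3). This extends the theorem of Pinsker (1980).

To our knowledge, the threshold (2), the risk at finite $s$, and the nonparametric constant are new.

Yin et al. (2018) and Zhu et al. (2023) bound Byzantine estimation error up to constant or logarithmic factors. The latter use spectral methods originating with Diakonikolas et al. (2016) and Lai, Rao and Vempala (2016). Sharp constants are available in one dimension (Huber, 1964), in high dimension without contamination (Lee and Valiant, 2022), and with infinitely many samples (Gupta, Hopkins and Price, 2024).

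The closest model we know is the Gaussian CEO problem with Byzantine agents of Kosut and Tong (2009). It has a Gaussian prior, long blocks and rate-limited messages. Their inner and outer bounds do not coincide. The scale $|\mu|^2\asymp\alpha p/N$ also appears, at the level of rates, in robust mean testing (Canonne et al., 2023).

Blanchard et al. (2017) gave a sufficient condition on gradient noise for an aggregator to return a descent direction. Baruch et al. (2019) and Xie et al. (2020) defeated particular aggregators with perturbations hidden in that noise. Our attack is of this kind, and it applies to every protocol.

Several ingredients are borrowed. The near-orthogonality of high-dimensional noise was emphasized by Hall, Marron and Neeman (2005). Our ranking is a spectral version of graph decompositions by fractional matchings (Nemhauser and Trotter, 1975; Goel, Kapralov and Khanna, 2012). Acharya et al. (2022) used leading eigenvectors to locate corrupted vertices. Our stopping rule is the energy-increment argument familiar from regularity lemmas.

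### 1.2 Paper Organization and Notations

Section 2 presents the estimator and its theory. Section 3 gives the applications, and Section 4 concludes. All proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. The vector of ones is $\mathbf 1$. The submatrix of $E$ with rows $A$ and columns $B$ is $E_{A,B}$. For $f\in\mathbb R^m$ we write $\int_Af=m^{-1}\sum_{j\in A}f_j$, omitting $A$ when it contains all workers. The letter $C$ denotes absolute constants.

## 2 Proposed Methods

### 2.1 Ranked Shrinkage Estimator

Each honest worker sends $Y_j=\bar X_j$. Let $\tau^2=\operatorname{tr}\Sigma/n$.

**The key idea behind the estimator.** In high dimension, the Gram matrix of the honest messages is close to $\tau^2(I+\frac sm\mathbf 1\mathbf 1^{\mathrm T})$. Two workers whose inner product departs from this pattern are in conflict, and at least one of them is Byzantine. The adversary can therefore do damage in two ways. It can create conflicts that discredit honest workers, or it can respect the pattern and tilt its noise against $\mu$. The variable $t$ in (1) is the fraction of machines used in the second way.

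The estimator gives each worker a score measuring how free of conflicts it is. It then forms a weighted mean and shrinks it toward the origin. Individual inner products are too noisy to test, so conflicts are detected between blocks of workers.

**Computationally efficient construction.** Fix an integer $K\ge9$ and put $\eta=K^{-6}$.

*Step 1 (scale and signal strength).* Let $\hat\tau^2=\operatorname{med}_j|Y_j|^2$ and $G=(\langle Y_i,Y_j\rangle/\hat\tau^2)_{i,j}$. Put $E(s')=G-I-\frac{s'}m\mathbf 1\mathbf 1^{\mathrm T}$. Choose $\hat s\in\{0,1/m,2/m,\dots,m\}$ to minimize, to accuracy $1/m$, the value of the semidefinite program
$$\min\Big\{\|E(s')\circ P\|:\ P\succeq qq^{\mathrm T},\ P_{jj}\le1,\ \textstyle\int q\ge\frac{3-2\alpha}4\Big\}. \tag{3}$$
If $\hat s\le s_*(\alpha)$, return $\hat\mu=0$. Otherwise put $E=E(\hat s)$.

*Step 2 (ranking).* Start with an empty list $\mathcal E$. For stages $i=1,\dots,K^6+1$, repeat the following.

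1. Let $x$ be the Euclidean projection of $\mathbf 1$ onto the cone $\{x:\langle e,x\rangle\le0\text{ for all }e\in\mathcal E\}$.
2. For each $j$, form $A=\{l:x_l\ge x_j\}$ and $B=\{l:x_l>\eta-x_j\}$.
3. If one of these blocks has $\|E_{A,B}\|>\eta^i$, take its leading unit singular vectors $u,v$, extended by zero, and add $u\circ u+v\circ v$ to $\mathcal E$. Otherwise record $x^{(i)}=x$ and $\Phi_i=\int(1-x)^2$, and end the stage.

Choose $i_*$ minimizing $\Phi_{i+1}-\Phi_i$, and set $x=\max(x^{(i_*+1)},-1)$ entrywise.

*Step 3 (scores).* Consider the $K$ grids $\{i/K+(l-\frac12)/K^2:0\le i<K\}$, for $l=1,\dots,K$. Choose one for which at most $m/K$ of the numbers $|x_j|$ lie within $\kappa=1/(4K^2)$ of a grid point. Such a grid exists because these neighborhoods are disjoint. Put $r_j=2\xi/(1+\xi)$, where $\xi$ is the largest grid point not exceeding $x_j$. Put $r_j=0$ if there is no such point.

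*Step 4 (shrinkage).* With $w=1/\hat s$, let $t_0$ attain the minimum in (1). Put $y=y_{t_0}$, $c=\varphi'(t_0)$ and $M=w+\int r$. The *ranked shrinkage estimator* is
$$\hat\mu=y\,\frac{\sum_j\lambda_jY_j}{wm+\sum_j\lambda_j},\qquad \lambda_j=\frac{c\,r_j}{c+(y/M)(1-r_j)}. \tag{4}$$

**Remark 1.** Each new vector $e$ satisfies $\langle e,x\rangle>\eta$ and $|e|\le2$. Adding it moves the projection by at least $\eta/2$ and increases $|\mathbf 1-x|^2$ by at least $\eta^2/4$. Since $|\mathbf 1-x|^2\le m$, at most $4m/\eta^2$ vectors are added. For fixed $K$ the estimator therefore runs in polynomial time. It uses one round of communication, with $p$ numbers per worker.

### 2.2 Theories for Ranked Shrinkage Estimator

We first record the closed forms of the risk.

**Proposition 1 (Closed forms).** We have $R(\alpha,s)=s$ if and only if $s\le s_*(\alpha)$. If $\alpha\le1/4$, then $t=\alpha$ attains the minimum in (1) for every $s$, and
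$$R(\alpha,s)=\frac{(1-\alpha)\,s}{(\sqrt{1+s}-\sqrt{\alpha s})^2}\qquad\text{for } s\ge\frac\alpha{1-\alpha}. \tag{5}$$

In the asymptotic statements, $\alpha$ is fixed, while $n$, $p$ and the distribution may vary with $m$.

**Assumption 1.** As $m\to\infty$, we have $m\|\Sigma\|/\operatorname{tr}\Sigma\to0$, and $|\bar X_1-\mu|^2/\tau^2\to1$ in probability.

The variance of the last ratio is at most $\mathbb E|X-\mu|^4/\{n(\operatorname{tr}\Sigma)^2\}+2\|\Sigma\|/\operatorname{tr}\Sigma$. Given the first condition, the second thus holds whenever $\mathbb E|X-\mu|^4=o(n(\operatorname{tr}\Sigma)^2)$. It also holds for Gaussian data with any $n$.

**Theorem 1 (Risk of the estimator).** For every $\bar s,\zeta>0$ there is $K=K(\alpha,\bar s,\zeta)$ with the following property. Suppose Assumption 1 holds and $s\le\bar s$. Then, with probability tending to one, simultaneously for all sets $\mathcal B$ and all Byzantine messages,
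$$\frac{N|\hat\mu-\mu|^2}{\operatorname{tr}\Sigma}\le R(\alpha,s)+\zeta .$$
Moreover, $\hat s-s\to0$ and $\hat\tau/\tau\to1$ in probability.

In particular, the ball centered at $\hat\mu$ with squared radius $\{R(\alpha,\hat s)+2\zeta\}\hat\tau^2/m$ covers $\mu$ with probability tending to one.

The next theorem shows that the constant is optimal. It allows any number of rounds and unlimited communication and computation. The protocol may also know $s$ and $\Sigma$.

**Theorem 2 (Lower bound for all protocols).** Fix $s>0$. Let $\mu\sim\mathcal N(0,s\Sigma/N)$, and let the observations be $\mathcal N(\mu,\Sigma)$. There is an attack under which every protocol, with output $\tilde\mu$, satisfies the following as $m\to\infty$.

(a) $N\,\mathbb E|\tilde\mu-\mu|^2/\operatorname{tr}\Sigma\ge R(\alpha,s)-o(1)$.

(b) For each $\zeta>0$, the probability that $N|\tilde\mu-\mu|^2/\operatorname{tr}\Sigma>R(\alpha,s)-\zeta$ stays bounded away from zero.

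(c) If $s<s_*(\alpha)$ and $m$ is large, the conditional mean of $\mu$ given the whole transcript is exactly zero.

When $\|\Sigma\|/\operatorname{tr}\Sigma\to0$, this prior satisfies $N|\mu|^2/\operatorname{tr}\Sigma\to s$, so the two theorems match.

**Remark 2.** The attack is easy to describe at $s=\alpha/(1-\alpha)$. If the honest messages average to $\mu+\bar Z$, the Byzantine messages average to $\bar Z-\frac{1-\alpha}\alpha\mu$. The overall mean is then the pure noise $\bar Z$. Nevertheless, the $m$ messages have exactly the joint law that they would have without any failure.

## 3 Applications for Byzantine Distributed Learning

Call a number *attainable* if some protocol keeps the normalized loss below it with probability tending to one, uniformly over the parameters and the attacks. The *optimal constant* is the infimum of the attainable numbers.

### 3.1 Trusted Master Machine

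Tu et al. (2021) assume that the master's own data cannot be corrupted. The next result gives the value of such data when they make up a positive share of the total. As in Definition 1, the adversary may read them.

**Corollary 1.** Let the data be Gaussian with unrestricted mean, and let Assumption 1 hold. Suppose the master has $N_0$ further observations, with $N_0/N\to w\in(0,\infty)$. The optimal constant for $N|\tilde\mu-\mu|^2/\operatorname{tr}\Sigma$ is $R(\alpha,1/w)$. The master's own sample mean attains it if and only if $w\ge1/s_*(\alpha)$.

For example, take $\alpha=0.1$ and $N_0=N$. By (5), the $0.9N$ observations on honest workers are worth $(1/R-1)N\approx0.34N$ trusted observations. Once $N_0\ge9N$, they are worth nothing to first order.

### 3.2 Gradient Aggregation

Consider minimizing $\mathbb Ef(X,\theta)$. Fix a point $\theta$ independent of the current data, and let the workers send their local mean gradients. Now $\mu$ and $\Sigma$ are the mean and covariance of $\nabla f(X,\theta)$.

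**Corollary 2.** Suppose the gradients satisfy Assumption 1 and $N|\mu|^2/\operatorname{tr}\Sigma\to s\in(0,\infty)$. If $s>s_*(\alpha)$, then for each $\zeta>0$ and large $K$,
$$\cos\angle(\hat\mu,\mu)\ge\sqrt{1-R(\alpha,s)/s}-\zeta$$
with probability tending to one. In the model of Theorem 2, for any $s>0$, every protocol has expected cosine at most $\sqrt{1-R(\alpha,s)/s}+o(1)$.

Hence a cosine bounded away from zero can be guaranteed precisely when $s>s_*(\alpha)$.

### 3.3 Nonparametric Estimation

Let worker $j$ observe the Gaussian sequence $\mu_l+n^{-1/2}z_{j,l}$, $l\ge1$, where the $z_{j,l}$ are independent standard normal variables. Assume that $\mu$ lies in the Sobolev ellipsoid $\sum_ll^{2\beta}\mu_l^2\le Q$, with $\beta,Q>0$.

**Theorem 3 (Pinsker's constant under Byzantine failures).** Let $\alpha\le1/4$, $m\to\infty$ and $m=o(N^{1/(2\beta+1)})$. The optimal constant for $N^{2\beta/(2\beta+1)}|\tilde\mu-\mu|^2$ is
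$$\mathsf P=\{(2\beta+1)Q\}^{\frac1{2\beta+1}}\,\mathsf I^{\frac{2\beta}{2\beta+1}},\qquad \mathsf I=\int_0^\infty\{\partial_sR(\alpha,s)\}^{1+\frac1{2\beta}}\,ds .$$
Here $\partial_sR=1$ for $s\le\alpha/(1-\alpha)$. For larger $s$,
$$\partial_sR=\frac{(1-\alpha)(v^2-1)^2}{v\,(v-\sqrt\alpha)^3},\qquad v=\sqrt{1+1/s}. \tag{6}$$
Every number larger than $\mathsf P$ is attained by a one-round, polynomial-time protocol.

Setting $\alpha=0$ gives $\mathsf I=\beta/(\beta+1)$, which recovers Pinsker's constant. The range of $m$ is essentially the largest possible. When $m\gg N^{1/(2\beta+1)}$, the unavoidable squared bias $\alpha^2/n$ (Yin et al., 2018) exceeds the nonparametric rate.

## 4 Conclusions and Future Work

We have found the exact risk of estimating a weak signal with a constant Byzantine fraction, together with a polynomial-time estimator that attains it. Byzantine machines change more than the effective noise level, because they erase every signal below $s_*(\alpha)$.

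Three questions remain. We do not know the risk when the effective dimension is proportional to $m$. For $\alpha>1/4$, the best attack depends on $s$ while all frequencies must share one Byzantine set, and we have not determined the Pinsker constant in that range. Finally, our guarantees are asymptotic and the tuning in Step 2 is conservative. We make no claim about performance at moderate sample sizes.

# Appendix

Appendix A proves the results of Section 2, and Appendix B proves those of Section 3. Throughout, we write
$$W=1+w,\qquad h=W-\alpha,\qquad g=W-2\alpha .$$
Then $g+2t=w+k_t$ and $\varphi(t)=\{t+\sqrt{t(h+t)}\}/h$.

## A Proof of Theories for Ranked Shrinkage Estimator

### A.1 Technical Lemmas

Define
$$F(y,t)=\frac{(1-y)^2}w+\frac{y\{2-y+2\varphi(t)\}}{g+2t}=\frac1w+\frac{k_ty^2-2y\{k_t-w\varphi(t)\}}{w(w+k_t)} .$$
The second expression shows that $y_t$ minimizes $F(\cdot,t)$ over $y\ge0$, and that $R(\alpha,s)=\max_tF(y_t,t)$.

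**Lemma 1 (Tangent line).** For $t_0\in(0,\alpha]$, put
$$a=h+t_0-\sqrt{t_0(h+t_0)},\qquad b=h-a,$$
and
$$c=\tfrac12\big(\tfrac1a+\tfrac1b\big),\qquad \ell(t)=\tfrac b{2a}+ct,\qquad y^\circ=1-(2a-W)c. \tag{7}$$
Then $\varphi\le\ell$ on $[0,\infty)$, with equality at $t_0$, so that $c=\varphi'(t_0)$. Also,
$$2+2\ell(t)=y^\circ+c(g+2t). \tag{8}$$
If $R(\alpha,s)<s$ and $t_0$ attains the minimum in (1), then $t_0>0$ and $y^\circ\le y_{t_0}\le1$. In that case $a\ge W/2$, and $y^\circ=y_{t_0}$ unless $t_0=\alpha$.

*Proof.* Since $a+b=h$, the Cauchy–Schwarz inequality gives
$$1+2\varphi(t)=\frac{(\sqrt{h+t}+\sqrt t)^2}h\le\frac{h+t}a+\frac tb=1+2\ell(t).$$
Equality holds at $t_0$ because $a/b=\sqrt{(h+t_0)/t_0}$. Identity (8) follows from $g=2h-W$, $2hc=2+a/b+b/a$ and $2ac=1+a/b$.

If $R<s$, then $y_t>0$ for all $t$. By the envelope theorem and (8), the derivative of $F(y_t,t)$ at any $t_0>0$ is
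$$\frac{2y_{t_0}(y_{t_0}-y^\circ)}{(g+2t_0)^2}.$$
It is positive near zero, where $y^\circ\to-\infty$. The remaining claims follow from the first-order condition at a maximizer and from (7). ∎

The next inequality is the main step of the upper bound. We use the conventions $0/0=0$ and $U^2/0=\infty$ for $U\ne0$.

**Lemma 2 (Dichotomy).** Let $a+b=h$, $a\ge W/2$ and $b>0$, and define $c,\ell,y^\circ$ by (7). Suppose that $t_1,t_2\ge0$, that $g+2t_1\le M\le W-2t_2$, and that
$$(h+t_1)\Big(\frac{U^2}{t_1}+\frac{V^2}{t_2}\Big)\le(1+U+V)^2 . \tag{9}$$
Then
$$U\le\ell(t_1)\qquad\text{or}\qquad U+V\le\ell(t_1)+\big(c+y^\circ_+/M\big)t_2 .$$

*Proof.* The statement is invariant under a common rescaling of $W,\alpha,a,b,t_1,t_2,M$, so take $W=1$. The bound $\varphi\le\ell$ and identity (8) use only $a+b=h$. If $t_1=0$, then $U=0$. If $t_2=0$, then $V=0$ and $U\le\varphi(t_1)$. Assume from now on that $t_1,t_2>0$.

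Write
$$H=h+t_1,\quad k=g+2t_1,\quad L=\ell(t_1),\quad 2\gamma=c+y^\circ_+/M .$$
Note that $y^\circ\le1$ and $H-t_1-t_2=h-t_2\ge g>0$.

*Case 1: $L\ge2\gamma t_1$.* By (8), $cM\ge cg\ge2-y^\circ\ge y^\circ_+$. Since $H-t_2\ge(k+M)/2$, we obtain
$$2\gamma(H-t_2)\ge ck+y^\circ_++\tfrac12(M-k)\big(c-y^\circ_+/M\big)\ge2+2L. \tag{10}$$
The function
$$\Gamma(U,V)=H(U^2/t_1+V^2/t_2)-(1+U+V)^2$$
is convex, because $H>t_1+t_2$. At the point $(L,2\gamma t_2)$, the inequality $L\ge\varphi(t_1)$ and (10) give
$$\Gamma=\{HL^2/t_1-(1+L)^2\}+4\gamma t_2\{\gamma(H-t_2)-1-L\}\ge0,$$
$$\partial_V\Gamma=2\{2\gamma(H-t_2)-1-L\}>0,\qquad \partial_U\Gamma-\partial_V\Gamma=2H(L/t_1-2\gamma)\ge0 .$$
By convexity, $\Gamma(U,V)>0$ whenever $U>L$ and $U+V>L+2\gamma t_2$. Such a pair violates (9).

*Case 2: $L<2\gamma t_1$.* We prove the second alternative. The case condition reads $b/(2a)<y^\circ_+t_1/M$. Hence $y^\circ>0$ and $bk<ay^\circ(k-g)$.

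Put $e=2a-1\ge0$. Since $c=h/(2ab)$ and $h\ge b$, we have $ay^\circ=a-eh/(2b)\le\frac12$. Therefore $k(1-2b)>g$. Using $2b=g-e$ and $a-bg=h(1-2b)$, we find
$$c-1-\frac1g=\frac e{2bg}-\frac e{2a}=\frac{ec(1-2b)}g\ge\frac{ec}k=\frac{1-y^\circ}k. \tag{11}$$

Let $t=t_1+t_2$. Inequality (9) implies $H(U+V)^2\le t(1+U+V)^2$. Since $H-t=(1-2t_2)/2+g/2$, Cauchy–Schwarz gives
$$1+2(U+V)\le\frac{(\sqrt H+\sqrt t)^2}{H-t}\le\frac{2H}{1-2t_2}+\frac{2t}g .$$
Here $2H=1+k$ and $k\le M\le1-2t_2$. It follows that
$$2+2(U+V)\le\Big(1+\frac1g\Big)(k+2t_2)+1+\frac{2t_2}M .$$
By (11) and $k+2t_2\ge k(1+2t_2/M)$, the right side is at most $c(k+2t_2)+y^\circ(1+2t_2/M)$. By (8), this equals $2+2L+4\gamma t_2$. ∎

**Lemma 3 (Near-orthogonality).** Let $Z_j=\bar X_j-\mu$ for all $j\le m$. Under the conditions of Theorem 1 there is a sequence $\varepsilon\to0$ such that, with probability tending to one, some set $S_0$ with $|S_0|\ge(1-\varepsilon)m$ satisfies
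$$\big\|(\langle Z_i,Z_j\rangle/\tau^2)_{i,j\in S_0}-I\big\|\le\varepsilon,\qquad m\sum_j\langle Z_j,\mu\rangle^2\le\varepsilon\tau^4 .$$

*Proof.* Take $\tau=1$ and put $\delta^2=m\|\Sigma\|/n\to0$. The second quantity has expectation at most $\bar s\delta^2$. By Assumption 1, all but $o_{\mathbb P}(m)$ of the diagonal entries are within $o(1)$ of one.

Let $A$ be the off-diagonal part of the Gram matrix, and put $\Delta=\mathbb E\|A\|_{\infty\to1}/m$. Averaging over a uniformly random subset $J$ of the indices gives
$$m\Delta\le4\max_J\ \mathbb E\max_{v}\sum_{i\in J}|\langle Z_i,v\rangle|,$$
where $v$ ranges over the signed sums $\sum_{j\notin J}\pm Z_j$. Condition on the vectors outside $J$, then apply symmetrization and contraction with Rademacher signs $\epsilon_i$. The last expectation is at most
$$\delta\sqrt m\ \mathbb E\max_v|v|+4\sum_{j\notin J}\mathbb E\Big|\Big\langle\sum_{i\in J}\epsilon_iZ_i,Z_j\Big\rangle\Big|\le m\delta\sqrt{1+\Delta}+4m\delta .$$
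Here we used $|v|^2\le\sum_j|Z_j|^2+\|A\|_{\infty\to1}$. Thus $\Delta\to0$.

Grothendieck's factorization theorem (see Tropp, 2009) states that $A=D_1A'D_2$, where $\|A'\|\le2\|A\|_{\infty\to1}$ and each $D_i$ is diagonal with $\operatorname{tr}D_i^2=1$. Delete the at most $2\epsilon m$ indices at which $D_1^2$ or $D_2^2$ exceeds $1/(\epsilon m)$. The remaining block has norm at most $2\|A\|_{\infty\to1}/(\epsilon m)$. Let $\epsilon\to0$ slowly and apply Markov's inequality. ∎

**Lemma 4 (Properties of the scores).** Suppose a set $S$ satisfies $|S|\ge(1-\alpha-1/K)m$ and $\|E_{S,S}\|\le\eta^{K^6+1}$. Put $T=\{j:r_j>0\}$, $D=T\setminus S$ and $D_u=\{j\notin S:r_j\ge u\}$. Then:

(a) $\|E_{T,T}\|\le1/K$.

(b) For each $u\in(0,1]$ there is a set $A_u$ with $D_u\subseteq A_u\subseteq D_u\cup S$ such that
$$\|E_{A_u,A_u}\|\le\frac CK,\qquad\frac{|A_u|}m\ge1-\alpha+\int_{D_u}r-\frac CK .$$

(c) $1-2\alpha+2\int_Dr-C/K\le\int r\le1-2\int_D(1-r)+C/K$.

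*Proof.* Call a vector $z$ *$(\delta,\eta')$-ordered* if $\|E_{A,B}\|\le\delta$ whenever $\min_Az+\min_Bz>\eta'$. Put $\delta=\eta^{i_*+1}$.

Each projection in Step 2 equals $\mathbf 1$ minus a nonnegative combination of vectors in $\mathcal E$, so its entries are at most one. Hence the final vector $x$ lies in $[-1,1]^m$ and is $(\delta,\eta)$-ordered. Since the $\Phi_i$ increase within $[0,1]$, it also satisfies $\int(1-x)^2\le\Phi_{i_*}+\eta$.

*Near-optimality of $x$.* Let $u,v$ be leading singular vectors of a block with norm $\nu$. Split $u=u'+u''$ and $v=v'+v''$ along any sets of rows and columns. The component of $u'$ orthogonal to $u$ has length $|u'||u''|$, and likewise for $v'$. Testing the corresponding sub-block on $u',v'$ shows that its norm is at least $\nu(|u'||v'|-|u''||v''|)_+$. Moreover,
$$(|u'||v'|-|u''||v''|)(|u'||v'|+|u''||v''|)=|u'|^2+|v'|^2-1,$$
and the second factor is at most one. So the sub-block has norm at least $\nu(|u'|^2+|v'|^2-1)$.

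Now let $z\in[-2,2]^m$ be $(4\delta,2\eta)$-ordered. Let $e=u\circ u+v\circ v$ have been added by the end of stage $i_*$, so that $\nu>\delta/\eta$. For every real $\xi$, the preceding bound gives
$$\sum_{z_j\ge\xi}u_j^2+\sum_{z_j>2\eta-\xi}v_j^2\le1+4\eta .$$
Integrating over $\xi\in[-2,2]$ yields $\langle e,z\rangle\le18\eta$. Since $\langle e,\mathbf 1\rangle=2$, the vector $z-9\eta\mathbf 1$ lies in the final cone of stage $i_*$. Therefore
$$\textstyle\int(1-z)^2\ge\int(1-x)^2-C\eta . \tag{12}$$

*Two perturbations.* Put $\sigma_j=1$ on $S$ and $\sigma_j=-1$ elsewhere. Let $\psi:[0,1]\to[0,1]$ be $K^3$-Lipschitz. Take $f=\psi(|x|)\sigma$, or take $f=\pm\psi(|x|)\operatorname{sgn}x$ when $\psi(0)=0$.

Unless both $i$ and $j$ lie in $S$, we have $f_i+f_j\le K^3|x_i+x_j|$. For such pairs, the vector $z=x+K^{-3}f$ has $z_i+z_j>2\eta$ only if $x_i+x_j>\eta$. Splitting each block into four according to membership in $S$ shows that $z$ is $(4\delta,2\eta)$-ordered. Thus (12) gives $\int(1-x)f\le CK^{-3}$.

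Put $\pi=(1-x)/(1+|x|)$. Then $\pi=1$ where $x\le0$, and $|\pi-(1-r)|\le2/K$ everywhere. Apply the last bound with $\psi(\xi)/(1+\xi)$ in place of $\psi(\xi)$. For every $8K^2$-Lipschitz $\psi:[0,1]\to[0,1]$, we get
$$\int\pi\,\psi(|x|)\,\sigma\le\frac CK,\qquad\text{and}\qquad\Big|\int\pi\,\psi(|x|)\operatorname{sgn}x\Big|\le\frac CK\quad\text{if }\psi(0)=0. \tag{13}$$

*Conclusion.* Part (a) holds because every grid point exceeds $\eta$.

For (b), take $A_u=S$ if $\{r\ge u\}$ is empty. Otherwise $\{r\ge u\}=\{x\ge\xi\}$ for a grid point $\xi$. Put
$$J=\{x\le\eta-\xi\},\qquad A_u=D_u\cup(S\setminus J).$$
The norm bound follows because $x$ is $(\delta,\eta)$-ordered. Let $\psi_\xi$ rise linearly from zero at $\xi-\kappa$ to one at $\xi-\kappa/2$, and be constant elsewhere. By (13), $\int\pi\psi_\xi(|x|)(\sigma-\operatorname{sgn}x)\le C/K$. Together with the choice of the grid, this gives
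$$|S\cap J|/m\le\textstyle\int_{D_u}(1-r)+C/K,$$
which proves the size bound.

The left inequality in (c) is the first bound in (13) with $\psi=1$. For the right inequality, use the second bound with $\psi_\xi$ at the lowest grid point. It gives $\int_T(1-r)\le\int_{T^c}(1-r)+C/K$, and $D\subseteq T$. ∎

### A.2 Proofs of the Results in Section 2.2

**Proof of Proposition 1.** Write $k=k_t$ and $g_0=1-2\alpha$. The condition $y_t=0$ is equivalent to $t(w+k)^2\ge k^2(h+t)$. Substituting $2t=k-g_0$ turns it into
$$(1+g_0)s^2k+g_0/k+2g_0s\le1 . \tag{14}$$
This inequality forces $k>g_0$, so we may minimize its left side over $0<k\le1$. The minimum increases with $s$.

If $g_0\ge1/3$, the minimum reaches one at $s=(1-g_0)/(1+g_0)$, with minimizer $k=1$. If $g_0\le1/3$, it reaches one at $s=1/\{2g_0+2\sqrt{g_0(1+g_0)}\}$, with minimizer $k=2g_0\{1+\sqrt{g_0/(1+g_0)}\}\le1$. These are the two values in (2).

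Now let $\alpha\le1/4$ and $u=\sqrt{\alpha/W}$. At $t_0=\alpha$, direct calculation gives
$$y_\alpha=\frac{(u-\alpha)_+}{u(1-u)},\qquad y^\circ=\frac{3u-1}{2u(1-u)} .$$
Since $u\le1/2\le1-2\alpha$, we have $y^\circ\le y_\alpha$. Lemma 1 then gives, for all $t\le\alpha$,
$$F(y_t,t)\le F(y_\alpha,t)\le\frac{(1-y_\alpha)^2}w+y_\alpha\Big(c+\frac{y^\circ-y_\alpha}{g+2t}\Big)\le F(y_\alpha,\alpha).$$
For $u\ge\alpha$, the last value equals $(1-\alpha)/\{W(1-u)^2\}$, which is (5). ∎

**Proof of Theorem 1.** Work on the event of Lemma 3, and put $S=S_0\setminus\mathcal B$. The rest of the argument is deterministic.

*Scale and signal strength.* The set $S$ is a strict majority, and $|Y_j|^2/\tau^2=1+o(1)$ uniformly on $S$. Hence $\hat\tau/\tau\to1$. Rescale so that $\hat\tau=1$. Lemma 3 gives $\|E(s)_{S,S}\|=o(1)$.

Taking $q=\mathbf 1_S$ and $P=qq^{\mathrm T}$ shows that the value selected in (3) is $o(1)$. For the selected pair $(P,q)$ we have $q_j\le1$, and therefore
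$$\mathbf 1_S^{\mathrm T}P\mathbf 1_S\ge\Big(\sum_{j\in S}q_j\Big)^2\ge\{\tfrac34(1-2\alpha)-o(1)\}^2m^2 .$$
Schur's inequality gives $\|(E(s)\circ P)_{S,S}\|\le\|E(s)_{S,S}\|$. Evaluating the quadratic form of $\{E(\hat s)-E(s)\}\circ P$ at $\mathbf 1_S$ now shows that $\hat s-s=o(1)$.

If $\hat s\le s_*(\alpha)$, the loss is $s=R(\alpha,s)+o(1)$, and we are done. Otherwise use the notation of Step 4 and Lemma 1, with $w=1/\hat s$. Below, $o_K(1)$ denotes a quantity that, for all large $m$, is bounded by a function of $(K,\alpha,\bar s)$ tending to zero as $K\to\infty$.

*A constraint at each score level.* Define $d_j=1/w-m\langle Y_j,\mu\rangle$. By Lemma 3, $\int_Sd^2=o(1)$. Take $A=A_u$ from Lemma 4, and put $H=w+|A|/m$. The vector $v=(\langle Y_j,\mu\rangle)_{j\in A}$ satisfies
$$vv^{\mathrm T}\preceq|\mu|^2G_{A,A}\preceq(1+C/K)|\mu|^2\Big(I+\frac{\mathbf 1\mathbf 1^{\mathrm T}}{wm}\Big).$$
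The matrix in parentheses has inverse $I-\mathbf 1\mathbf 1^{\mathrm T}/(mH)$, and
$$m\,v^{\mathrm T}\Big(I-\frac{\mathbf 1\mathbf 1^{\mathrm T}}{mH}\Big)v=\frac1w+\int_Ad^2-\frac{(1+\int_Ad)^2}H .$$
Since $m|\mu|^2=1/w+o(1)$, it follows that
$$H\textstyle\int_Ad^2\le(1+\int_Ad)^2+o_K(1). \tag{15}$$
In particular $\int_Ad^2$ is bounded, because $H-|A|/m=w$ is bounded below.

Set
$$t_1=\int_{D_u}r,\quad t_2=\int_{D_u}(1-r),\quad U=\int_{D_u}rd,\quad V=\int_{D_u}(1-r)d .$$
By Cauchy–Schwarz, $U^2/t_1+V^2/t_2\le\int_{D_u}d^2$. Thus (15) and Lemma 4(b),(c) give the hypotheses of Lemma 2, up to errors $o_K(1)$.

All the variables range over a compact set. Indeed, either $c=\varphi'(\alpha)$, or $y^\circ\ge0$ and $cg\le3$ by (8). So $c$ is bounded, and $a,b$ are bounded away from zero. The left side of (9) is lower semicontinuous. Passing to convergent subsequences therefore shows that the conclusion of Lemma 2 holds up to $o_K(1)$, uniformly in $u$.

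Recall that $y^\circ_+\le y$. For each $u$, one of the two functions $f_u(r)=r\,\mathbb I(r\ge u)$ and $f_u(r)=\mathbb I(r\ge u)$ thus satisfies
$$\int_Df_u(r)\,d\le\frac b{2a}+\int_Df_u(r)\Big\{c+\frac yM(1-r)\Big\}+o_K(1). \tag{16}$$

*Combining the levels.* Let $u_1<u_2<\cdots$ list the positive scores, followed by the value one. Regard the weight in (4) as a function $\lambda(r)$. Solve the triangular system $\lambda(u_i)=\sum_{l\le i}\omega_lf_{u_l}(u_i)$ for the coefficients $\omega_l$.

The ratio $\lambda(r)/r$ is nondecreasing, while $f_u(r)/r$ is nonincreasing for $r\ge u$. By induction, every $\omega_l$ is nonnegative. Evaluating at $r=1$ gives $\sum_l\omega_l=1$. Averaging (16) with these coefficients and using (4), we obtain
$$\textstyle\int\lambda d\le\ell\big(\int_Dr\big)+o_K(1).$$
By (8) and Lemma 4(c),
$$2+2\textstyle\int\lambda d\le y^\circ+cM+o_K(1). \tag{17}$$

*The error.* Put $\Lambda=w+\int\lambda$ and $\Xi=\int\lambda(1-\lambda)$. Since $\lambda\le r$, we have $\Lambda\le M$. Also $c(r-\lambda)=(y/M)\lambda(1-r)$, so
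$$c(M-\Lambda)\le y\,\Xi/\Lambda . \tag{18}$$
Expanding the square and using Lemma 4(a) gives
$$m|\hat\mu-\mu|^2=\frac{(1-y)^2}w+\frac{y\,(2-y+2\int\lambda d)}\Lambda-\frac{y^2\,\Xi}{\Lambda^2}+o_K(1).$$
By (17) and (18), this is at most
$$\frac{(1-y)^2}w+y\Big(c+\frac{y^\circ-y}\Lambda\Big)+o_K(1).$$
By Lemma 1, either $y^\circ=y$, or else $y^\circ\le y$ and $g+2t_0=W\ge\Lambda$. In both cases we may replace $\Lambda$ by $g+2t_0$. By (8), the main term becomes $F(y,t_0)=R(\alpha,\hat s)$. Choose $K$ large and use the continuity of $R$. ∎

**Proof of Theorem 2.** Choose a minimizer $t>0$ in (1). If $s<s_*(\alpha)$, choose it so that (14) is strict. By continuity we may round $\alpha$ and $t$ down to multiples of $1/m$. Write $k=k_t$.

Split the workers into sets $I,A,A'$ of sizes $km$, $(\alpha-t)m$ and $(\alpha-t)m$. Choose $D\subset I$ uniformly among the subsets of size $tm$. Let the honest set $S$ be $(I\setminus D)\cup A$ or $(I\setminus D)\cup A'$, with equal probabilities.

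We construct each principal coordinate of $\Sigma$ independently, using the same $S$. Scale the coordinate so that a local mean has noise variance one. The prior variance is then $1/(wm)$.

Independently of $S$, draw
$$(Y_j)_{j\in I\cup A}\sim\mathcal N\Big(0,\ \mathrm{Id}+\frac{\mathbf 1\mathbf 1^{\mathrm T}}{wm}\Big).$$
For a set $J$, put $\nu_J=\sum_{j\in J}Y_j/(wm+|J|)$. Pair each $j\in A$ with some $j'\in A'$, and set $Y_{j'}=2\nu_I-Y_j$. The vector $Y_A-\nu_I\mathbf 1$ is centered Gaussian and independent of $Y_I$. Hence $Y_{I\cup A'}$ has the same law as $Y_{I\cup A}$.

Let $\bar Y_D$ be the average over $D$. Given $S$, the variable $\bar Y_D-\nu_S$ is independent of $Y_S$ and has variance $(h+t)/(mth)$. For $\rho\in[-1,1]$ and a fresh $z\sim\mathcal N(0,1)$, define
$$\mu=\nu_S-\rho\sqrt{\frac t{h+t}}\,(\bar Y_D-\nu_S)+\sqrt{\frac{1-\rho^2}{hm}}\;z .$$
Given $S$ and $Y_S$, this variable is $\mathcal N(\nu_S,1/(hm))$, which is the correct posterior. So, given $S$, the pair $(\mu,Y_S)$ has exactly the law prescribed by the model.

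The adversary draws the remaining $Y_j$ from their conditional law given $(S,\mu,Y_S)$. Each Byzantine worker adds independent Gaussian sample residuals to form a dataset with mean $Y_j$. It then follows the protocol on that dataset. The transcript is thus a function of $Y=(Y_1,\dots,Y_m)$ and independent randomness.

Since $S$ is independent of $Y$, averaging over $S$ gives
$$\mathbb E(\nu_S\mid Y)=\Big(1-\frac{tw}{kh}\Big)\nu_I,\qquad\mathbb E(\bar Y_D\mid Y)=\Big(1+\frac wk\Big)\nu_I .$$
Consequently,
$$\mathbb E(\mu\mid Y)=\Big\{1-\frac wk\cdot\frac{t+\rho\sqrt{t(h+t)}}h\Big\}\nu_I .$$
The coefficient equals $1-w\varphi(t)/k$ at $\rho=1$ and exceeds one at $\rho=-1$. We can therefore choose $\rho$ so that it equals $y_t$. This proves (c).

Since $\operatorname{Var}\nu_I=k/\{mw(w+k)\}$, the Bayes risk in this coordinate is $F(y_t,t)/m$. Undoing the scaling and summing over the coordinates proves (a).

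For (b), return to vectors. Put $\xi=\mu-\mathbb E(\mu\mid Y)$ and rescale so that $\mathbb E|\xi|^2=1$. Then $\mathbb E|\xi|^4\le48(\mathbb E|\mu|^2)^2\le C_0$, where $C_0$ does not depend on $m$. For $L\ge1$, let $v$ equal $\tilde\mu-\mathbb E(\mu\mid Y)$ if that vector has norm at most $2L$, and zero otherwise. Then $\mathbb E\langle\xi,\xi-v\rangle=1$.

Split this expectation according to whether $|\xi|>L$ and whether $|\tilde\mu-\mu|^2>1-\epsilon$. This gives
$$1\le\sqrt{1-\epsilon}+3C_0/L^2+3L^2\,\mathbb P(|\tilde\mu-\mu|^2>1-\epsilon).$$
Taking $L$ large bounds the probability away from zero. ∎

## B Proofs for the Applications

**Proof of Corollary 1.** Subtract the master's sample mean from every message, and condition on the master's data. The signal-to-noise ratio tends to $1/w$ in probability, so Theorem 1 gives the upper bound.

For the lower bound, use the prior $\mathcal N(0,\Sigma/(\epsilon N))$. Given the master's data, $\mu$ is Gaussian with covariance $\Sigma/(N_0+\epsilon N)$. Apply the argument of Theorem 2(b) conditionally, and let $\epsilon\to0$. The last claim follows from Proposition 1. ∎

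**Proof of Corollary 2.** If $|\hat\mu-\mu|^2\le\rho|\mu|^2$ with $\rho<1$, then the cosine is at least $\sqrt{1-\rho}$. The first claim therefore follows from Theorem 1.

Under the attack of Theorem 2, any unit vector $v$ computed from the transcript satisfies
$$\mathbb E\langle v,\mu\rangle\le\big(\mathbb E|\mathbb E(\mu\mid Y)|^2\big)^{1/2}=\big[\{s-R(\alpha,s)+o(1)\}\operatorname{tr}\Sigma/N\big]^{1/2}.$$
The second claim follows because $|\mu|/\sqrt{s\operatorname{tr}\Sigma/N}\to1$ in $L^2$. ∎

**Proof of Theorem 3.** Write $R(s)=R(\alpha,s)$ and $L=N^{1/(2\beta+1)}$. The loss is measured in units of $L/N$. In this proof all integrals are Lebesgue integrals over $(0,\infty)$.

*The variational constant.* Differentiating (5) gives (6), which equals one at $v=1/\sqrt\alpha$. For $1<v\le1/\sqrt\alpha$, the logarithmic derivative of (6) with respect to $v$ is
$$\frac{4v}{v^2-1}-\frac1v-\frac3{v-\sqrt\alpha}\ge\frac v{v^2-1}-\frac1v>0 .$$
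Hence $R'$ is nonincreasing in $s$. We claim that
$$\mathsf P=\sup\Big\{\int R(s(x))\,dx:\ s(\cdot)\ge0,\ \int x^{2\beta}s(x)\,dx\le Q\Big\}. \tag{19}$$
Let $\chi(u)$ be the measure of $\{x:s(x)>u\}$. The objective equals $\int R'\chi$, and the constraint implies $\int\chi^{2\beta+1}\le(2\beta+1)Q$. Hölder's inequality bounds the objective by $\mathsf P$. Equality holds for the nonincreasing profile with $\chi\propto(R')^{1/(2\beta)}$, which has compact support.

*Upper bound.* Fix a small $\epsilon>0$. Split the initial coordinates into consecutive blocks $J_0,\dots,J_{\lceil\epsilon^{-2}\rceil}$ of length $p=\lceil\epsilon L\rceil$. Note that $p/m\to\infty$. Estimate all later coordinates by zero, at a cost of at most $Q\epsilon^{2\beta}L/N$.

On $J_0$ we use the filter of Zhu, Jiao and Steinhardt (2022). Given $\sigma^2$, and points of which at least three quarters have empirical covariance at most $\sigma^2I$, it finds their mean to within $C\sigma$ in polynomial time. By the Gaussian operator norm bound, $\sigma^2=3p/N$ is valid for the honest workers with probability tending to one. The cost on $J_0$ is thus at most $C\epsilon L/N$.

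For $i\ge1$, the ratio $s_i=N|\mu_{J_i}|^2/p$ is at most $Q\epsilon^{-2\beta-1}$. Apply Theorem 1 with $\zeta=\epsilon^2$ on each of these finitely many blocks. The step function equal to $s_i$ on $((i-1)p/L,\,ip/L]$ is feasible in (19). These blocks therefore cost at most $(\mathsf P+C\epsilon)L/N$ in total. Let $\epsilon\to0$.

*Lower bound.* Truncate and slightly shrink the optimal profile in (19). This gives a bounded, nonincreasing, compactly supported profile with $\int x^{2\beta}s(x)\,dx<Q$ and $\int R(s(x))\,dx>\mathsf P-\epsilon$. Draw independent coordinates $\mu_l\sim\mathcal N(0,s(l/L)/N)$. By Chebyshev's inequality, $\mu$ lies in the ellipsoid with probability tending to one.

Use the attack of Theorem 2 with $t=\alpha$, the same set $D$ in all coordinates, and a coordinate-dependent $\rho$. By Proposition 1, this choice of $t$ is optimal in every coordinate at once. The Bayes risk is therefore
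$$\frac LN\Big\{\int R(s(x))\,dx+o(1)\Big\}.$$
Since the profile is bounded, the proof of Theorem 2(b) applies. It shows that $\mathsf P-2\epsilon$ is not attainable. ∎
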